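# Causal Discovery from Low-Order Conditional Independencies Is Undecidable under Restricted Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery is fragile for two reasons: it uses tests with large conditioning sets, and it assumes that every open path, however long, produces a dependence. Each weakness has a known remedy. Under faithfulness, the LOCI algorithm finds all edges that can occur in a DAG with given conditional independencies of order at most $k$. With tests of all orders, the PC algorithm needs faithfulness only for adjacent nodes and unshielded triples.

We prove that no complete algorithm combines the two remedies. Under this restricted faithfulness assumption, for every fixed $k\ge1$, it is undecidable whether an edge occurs in some DAG that explains the independencies of order at most $k$, and whether it occurs in all of them. This holds even if the list of independencies is complete, free of errors, and supplied with an explanation of bounded degree. The threshold is exact. For $k=0$ we give a polynomial-time graphical criterion for a DAG to be an explanation, and we show that deciding whether an edge occurs in some explanation is NP-complete.

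## 1 Introduction

Directed acyclic graphs (DAGs) are commonly learned from the conditional independencies (CIs) observed in data. The link between the two is the faithfulness assumption, which says that the distribution has no CIs other than the $d$-separations of the graph.

With limited data, this approach has two weak points. First, a CI can be tested reliably only if its *order*, the size of the conditioning set, is small. Wienöbst and Liśkiewicz (2020) therefore asked what the CIs of order at most $k$ reveal. Their LOCI algorithm computes, in polynomial time for fixed $k$, the union of all DAGs that are faithful to these CIs.

Second, faithfulness is a strong requirement (Uhler et al. 2013), since dependencies can cancel or fade along long paths. Ramsey, Spirtes, and Zhang (2006) observed that the PC algorithm needs it only locally, for adjacent nodes and for unshielded triples. This weaker assumption is called *restricted faithfulness*.

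Both difficulties arise in the same applications, but the rules of LOCI rely on long paths. Consider the chain
$$u\to u'\to a\to b\to v'\to v .$$
It has a restricted-faithful distribution in which two nodes are marginally dependent iff their distance is at most two. From the CIs of all orders, the PC algorithm recovers the Markov equivalence class of the chain. However, $u$ depends on $a$ but not on $b$, and $v$ depends on $b$ but not on $a$. LOCI therefore declares $a$ and $b$ incompatible and deletes a true edge.

In this paper we study the task that results when both restrictions are made. Given the CIs of order at most $k$, which DAGs can have produced them under restricted faithfulness?

**Previous Work.** Verma and Pearl (1992) showed how to decide whether a full list of CIs has a faithful DAG. Pearl and Wermuth (1994) and Textor, Idelberger, and Liśkiewicz (2015) treated pairwise marginal independencies, and Wienöbst and Liśkiewicz (2020) treated every order $k$. Kocaoglu (2023) characterized the resulting equivalence classes. Lee, Ribeiro, and Kocaoglu (2025) allowed other families of conditioning sets, and Kook and Mogensen (2026) gave an exact method based on integer programming. The guarantees in these works assume faithfulness for all tested statements.

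Li (2023) and Kühne and Yashfe (2022) proved that the implication problem for CIs is undecidable. In effect, that problem asks whether a list of independencies and dependencies is satisfied by any distribution. In causal discovery the list is known to be satisfiable, and the question concerns the graph. Their theorems therefore do not settle our problem, although we share their use of a word problem.

**Our Results.** We determine, for every fixed $k$, whether the edges that can occur in an explanation are computable.

| | $k=0$ | fixed $k\ge1$ |
|---|---|---|
| faithfulness up to order $k$ (LOCI) | polynomial | polynomial |
| restricted faithfulness (this paper) | NP-complete | undecidable |

For $k\ge1$ it is also undecidable whether an edge is present in all explanations, and whether one node can be a cause of another. For finite-valued variables it follows that no effective system of rules, in the manner of Meek (1995a), is sound and complete.

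For $k=0$ we solve a problem of independent interest. A simple pruning procedure finds all pairwise marginal independencies that follow from a DAG together with any given set of pairwise marginal independencies.

**Structure of the paper.** Section 2 fixes notation and Section 3 defines the problem. Section 4 treats $k=0$, Section 5 treats $k\ge1$, and Section 6 discusses the scope of the results. The longer proofs are in the appendix.

## 2 Preliminaries

We use standard terminology for DAGs and $d$-separation (Lauritzen 1996). Every node is its own ancestor. A triple $(a,c,b)$ is *unshielded* if $c$ is adjacent to both $a$ and $b$, while $a$ and $b$ are nonadjacent. It is a *collider* if $a\to c\leftarrow b$.

A *distribution* on $V$ is the joint law of real random variables $X_a$, $a\in V$. It is *finite* if every variable takes finitely many values, which we may write as residues or tuples. It is *compatible* with a DAG $D$ if it factorizes according to $D$. In that case every $d$-separation between sets of nodes gives a conditional independence.

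A *statement* $(a\perp b\mid Z)$ has distinct *endpoints* $a,b\notin Z$. It *involves* the nodes in $\{a,b\}\cup Z$ and has order $|Z|$. We write $\mathcal I^k(P)$ for the set of statements of order at most $k$ that hold in $P$.

The *product* $P\otimes Q$ is obtained by sampling $P$ and $Q$ independently and giving each node the pair of its values (cf. Geiger and Pearl 1993). A statement holds in a product iff it holds in every factor. A product of distributions compatible with $D$ is compatible with $D$.

We use two kinds of factors on a set $N\subseteq V$. In both, the nodes outside $N$ are constant.

- In the *copy factor*, all nodes of $N$ hold the same uniform bit. It violates $(a\perp b\mid Z)$ iff $a,b\in N$ and $Z\cap N=\emptyset$. It is compatible with $D$ if some node of $N$ reaches all the others by directed paths inside $N$.
- In the *parity factor*, the nodes of $N$ hold uniform bits conditioned on having an even sum. It violates $(a\perp b\mid Z)$ iff $a,b\in N\subseteq\{a,b\}\cup Z$.

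## 3 Models Explaining CI Statements

**Definition 1 (Restricted Faithfulness; Ramsey, Spirtes, and Zhang 2006; Raskutti and Uhler 2018).** A distribution $P$ is *restricted-faithful* to a DAG $D$ if it is compatible with $D$ and every statement $(a\perp b\mid Z)$ that holds in $P$ satisfies the following conditions:

1. The nodes $a$ and $b$ are nonadjacent.
2. An unshielded triple $(a,c,b)$ is a collider iff $c\notin Z$.

The two conditions are known as adjacency-faithfulness and orientation-faithfulness.

**Definition 2 (Explanation).** A DAG $D$ *explains* a set $\mathcal I$ of statements of order at most $k$ if $\mathcal I=\mathcal I^k(P)$ for some $P$ that is restricted-faithful to $D$. The *representation* of $\mathcal I$ is the union of the edge sets of its explanations.

Every DAG has a faithful distribution (Meek 1995b), so the $k$-faithful DAGs of Wienöbst and Liśkiewicz are explanations. If $k\ge|V|-2$ and an explanation exists, Definition 1 determines its skeleton and unshielded colliders. The representation is then the usual completed partially directed graph.

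The problem $\mathrm{Edge}_k$ is the following. The input is a set $\mathcal I$, a DAG $D_0$ that explains it, and two nodes $a,b$. The question is whether some explanation of $\mathcal I$ contains $a\to b$. An algorithm has to halt and be correct only on inputs of this form.

**Theorem 1.** *The problem $\mathrm{Edge}_0$ is NP-complete. For every fixed $k\ge1$, the problem $\mathrm{Edge}_k$ is undecidable.*

All distributions that we construct are finite and satisfy Definition 1 in full. Whenever we exclude an explanation, we allow arbitrary distributions and use Definition 1 only for $|Z|\le\min(k,1)$. So the theorem also holds if only finite distributions are admitted, or if Definition 1 is imposed only up to order $k$.

Restricted faithfulness can be enforced by multiplying with local factors. The *elementary factors* of $D$ are the copy factors on its edges and unshielded non-colliders, and the parity factors on its unshielded colliders.

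**Lemma 1.** *If $P$ is compatible with $D$, then the product of $P$ and all elementary factors of $D$ is restricted-faithful to $D$.*

*Proof.* Every elementary factor is compatible with $D$. The factor of an edge violates all statements with the same endpoints. The factor of an unshielded triple $(a,c,b)$ violates $(a\perp b\mid Z)$ for all $Z\ni c$ if the triple is a collider, and for all $Z\not\ni c$ otherwise. ∎

The distribution in the introduction is the product of the elementary factors of the chain.

## 4 Determining the Explanations of Marginal Independencies

Let $k=0$. By Lemma 1, the main question is which dependencies a DAG can generate while prescribed pairs stay independent. Algorithm 1 answers it. We write $\operatorname{out}(u)$ for the set of edges leaving $u$ in the current graph.

> **Algorithm 1 (Pruning).**
>
> *Input:* a DAG $D$, a set $\mathcal I$ of statements of order zero, and nodes $a\ne b$.
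>
> 1. Add a new node $\omega$ with edges $a\to\omega$ and $b\to\omega$. Let $G$ be the graph induced by the ancestors of $\omega$.
> 2. For $(u\perp v)\in\mathcal I$ with $u,v$ in $G$, let $S_{uv}$ be the set of nodes that are not connected to $\omega$ in the skeleton of $G$ once $\operatorname{out}(u)\cup\operatorname{out}(v)$ is removed.
> 3. If some $S_{uv}$ contains the head of an edge of $G$, delete from $G$ all edges with head in this set. Then delete all nodes that are no longer ancestors of $\omega$, and return to step 2.
> 4. Output *free* if $a$ and $b$ have a common ancestor in $G$, and *forced* otherwise.

Every round deletes an edge, so the running time is polynomial.

For example, let $D$ be $a\to c\to b$ and let $\mathcal I=\{(a\perp c)\}$. Then $S_{ac}=\{a,c\}$, the edge $a\to c$ is deleted, and the output is *forced*. Now add a common parent $s$ of $c$ and $b$. Then $S_{ac}=\{a\}$ and the output is *free*. Indeed, take independent uniform bits $X_a,X_s$, and put $X_c=X_a+X_s$ and $X_b=X_c+X_s$ modulo two.

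**Proposition 1.** *If Algorithm 1 outputs "forced", then $(a\perp b)$ holds in every distribution that is compatible with $D$ and satisfies $\mathcal I$. If it outputs "free", then some finite distribution of this kind violates $(a\perp b)$.*

**Theorem 2.** *A DAG $D$ explains a set $\mathcal I$ of statements of order zero iff*

1. *no statement of $\mathcal I$ has endpoints that are adjacent or are the ends of an unshielded non-collider, and*
2. *Algorithm 1 outputs "free" for every $(a\perp b)\notin\mathcal I$.*

*Proof.* Necessity follows from Definition 1 and Proposition 1. For sufficiency, multiply the elementary factors of $D$ with one distribution from Proposition 1 for each $(a\perp b)\notin\mathcal I$. The copy factors satisfy $\mathcal I$ by the first condition, and the parity factors are pairwise independent. So the marginal independencies of the product are exactly $\mathcal I$, and Lemma 1 applies. ∎

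Thus $\mathrm{Edge}_0$ is in NP. The next proposition completes the case $k=0$ of Theorem 1.

**Proposition 2.** *The problem $\mathrm{Edge}_0$ is NP-hard.*

Both propositions are proved in Appendix B.

## 5 Undecidability for Positive Orders

We first express a word problem by statements of order at most one. We then arrange that one of its equations is absent from the observed CIs, but is imposed by every explanation that lacks a certain edge.

### 5.1 Derivation of Equations from CI Statements

A *system* $\mathcal S$ consists of finitely many letters, finitely many equations $xy=z$, one equation $x_0y_0=0$, and a distinguished letter $w$. It is *null* if $w=0$ in every solution in every monoid with zero. It is *solvable* if it has a solution in nonzero real square matrices. The following is a variant of a theorem of Gurevich and Lewis (1984).

**Lemma 2.** *No decidable set contains all solvable systems and no null system.*

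For a distribution and a set $A$ of nodes, let $\Pi_A$ be conditional expectation given $X_A$. It is an orthogonal projection on the space of square-integrable functions with mean zero. We abbreviate $\Pi_{A_1}\cdots\Pi_{A_j}$ as $[A_1\cdots A_j]$. We use two standard facts:
$$X_A\perp X_B\mid X_C\ \Longrightarrow\ [A\,C\,B]=[A\,B],\qquad X_A\perp X_B\iff[A\,B]=0. \tag{1}$$
For the first, apply $\Pi_A$ to the identity $\mathbb E[g(X_B)\mid X_A,X_C]=\mathbb E[g(X_B)\mid X_C]$.

Given $\mathcal S$, we form a set of equations $\mathcal S'$ in two steps.

1. Add a letter $t$. Replace each $xy=z$ by $xy=zt$, add $xt=tx$ for each letter $x$ of $\mathcal S$, and keep the zero equation.
2. Replace every occurrence of a letter $x$ in these equations, including $t$, by a fresh letter $x'$, and add the equation $x=x'$.

Now no letter occurs twice in one equation, and $t$ occurs only in equations $t=t'$. Let $E_0$ denote the zero equation of $\mathcal S'$.

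The node set $W$ consists of $o,p,u$, two nodes $a_x,b_x$ for each letter $x\ne t$ of $\mathcal S'$, a node $s_E$ for each equation $E$, and a node $e_E$ for each $E\ne E_0$. The *route* of a side of an equation is $(p)$ for $t$, $(a_x,b_x)$ for any other letter $x$, and $(a_x,b_x,a_y,b_y)$ for $xy$.

We define a set $\mathcal J$ of first-order statements. For each equation $E$ and each of its sides other than $0$, with route $(v_1,\dots,v_\rho)$, it contains
$$\begin{aligned}
&(o\perp v_1\mid s_E),\qquad (s_E\perp v_{i+1}\mid v_i)\ \text{ for }1\le i<\rho,\\
&(v_2\perp v_3\mid o)\ \text{ if }\rho=4,\\
&(s_E\perp e_E\mid v_\rho),\qquad(v_\rho\perp o\mid e_E)\ \text{ if }E\ne E_0 .
\end{aligned}\tag{2}$$
It also contains
$$(p\perp a_w\mid o),\quad(p\perp b_w\mid a_w),\quad(b_w\perp u\mid o),\quad(p\perp u\mid b_w).\tag{3}$$

Write $\alpha=s_{E_0}$, and let $\beta,\gamma$ be the last two nodes on the route of $E_0$. Then $(\alpha\perp\gamma\mid\beta)$ is the only statement of $\mathcal J$ with endpoints $\alpha,\gamma$. No statement of $\mathcal J$ has endpoints $\beta,\gamma$. Put $\mathcal J^-=\mathcal J\setminus\{(\alpha\perp\gamma\mid\beta)\}$.

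**Lemma 3.** *If $\mathcal S$ is null, then every distribution that satisfies $\mathcal J^-$ and $[\alpha\,\beta\,\gamma]=0$ satisfies $(p\perp u)$.*

**Lemma 4.** *For every system there is a strictly positive distribution $P_0$ on $\mathbb Z_2^W$ whose statements, of all orders, are exactly $\mathcal J$. If $\mathcal S$ is solvable, there is also a strictly positive distribution $P_1$ on some $\mathbb Z_q^W$, $q\ge2$, whose statements are exactly $\mathcal J\cup\{(\alpha\perp\gamma)\}$. In both, every variable is uniform.*

### 5.2 An Equation Imposed by a Missing Edge

The set $\mathcal J\cup\{(\alpha\perp\gamma)\}$ is not a valid input to $\mathrm{Edge}_k$, since it may have no explanation. We need a list that can be explained for every system.

Fix $k\ge1$ and enumerate $W\setminus\{\alpha,\beta,\gamma\}$ as $d_1,\dots,d_N$. We add to $W$ the nodes $\beta_1,\beta_2,\gamma'$, the *shares* $H=\{h_0,\dots,h_k\}$, the common causes $g_0,\dots,g_k$, and the *hubs* $r_0,\dots,r_N$. The DAG $D_1$ has the following edges:

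- $\beta\to\beta_1\to\beta_2\to\alpha$;
- $\beta\to h_0$, and $h_j\to h_0$ for $j\ge1$;
- $h_j\to\gamma$ and $h_j\to\gamma'$ for all $j$;
- $g_j\to\alpha$, $g_j\to\gamma$ and $g_j\to\gamma'$ for all $j$;
- $\gamma'\to\gamma$;
- $z\to r_0$ for all $z\in\{\alpha,\beta,\gamma\}\cup H$;
- $r_{i-1}\to r_i\to d_i$ for $1\le i\le N$.

Finally, each of these nodes except $\gamma$ and $\gamma'$ receives two new parents, its *instruments*, which have no other neighbors. Let $V$ be the resulting node set.

Let $D_0$ be $D_1$ with the additional edge $\beta\to\gamma$. Its maximum degree is at most $2k+6$. Let $D_1'$ be $D_1$ with $\gamma'\to\gamma$ reversed. Apart from this edge, $\gamma$ and $\gamma'$ have the same parents in $D_1$. Hence $D_1$ and $D_1'$ are Markov equivalent (Chickering 1995).

The shares can carry a value from $\beta$ to $\gamma$ in such a way that any $k$ of them reveal nothing about it. This is additive secret sharing, as used in private message transmission (Dolev et al. 1993). It lets $D_1$ imitate the edge $\beta\to\gamma$ up to order $k$. Our list will also imply $X_\alpha\perp X_H$. In $D_1$ this forces $[\alpha\,\beta\,\gamma]=0$, whereas in $D_0$ it does not.

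**Theorem 3.** *From $\mathcal S$ one can compute a set $\mathcal I$ of statements of order at most $k$ over $V$ with the following properties.*

1. *The DAG $D_0$ explains $\mathcal I$.*
2. *If $\mathcal S$ is solvable, then $D_1$ and $D_1'$ also explain $\mathcal I$.*
3. *If $\mathcal S$ is null, then every explanation of $\mathcal I$ is a subgraph of $D_0$ that contains $\beta\to\gamma$.*

Lemmas 2–4 and Theorem 3 are proved in Appendix A. The following corollary completes the proof of Theorem 1.

**Corollary 1.** *Fix $k\ge1$. Given $\mathcal I$ and an explanation of maximum degree at most $2k+6$, each of the following is undecidable:*

- *whether a given edge occurs in some explanation;*
- *whether a given edge occurs in all explanations;*
- *whether one given node is an ancestor of another in some explanation;*
- *whether a second given DAG is an explanation.*

*Proof.* Ask about $\gamma\to\gamma'$, about $\beta\to\gamma$, about $\gamma$ being an ancestor of $\gamma'$, and about $D_1$, respectively. By Theorem 3, the input is valid for every system, and each answer distinguishes solvable from null systems. An algorithm would contradict Lemma 2. ∎

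**Corollary 2.** *Fix $k\ge1$ and admit only finite distributions. No recursively enumerable system of rules derives, for every valid input, exactly the edges that occur in no explanation.*

*Proof.* For a fixed DAG and fixed numbers of states, the existence of a distribution as in Definition 2 is a sentence about real numbers. It is therefore decidable (Tarski 1951). So the edges that occur in some explanation can be enumerated. If the remaining edges could be enumerated too, $\mathrm{Edge}_k$ would be decidable. ∎

## 6 Discussion

With tests of all orders, restricted faithfulness identifies the same equivalence class as faithfulness. With tests of bounded order, the difference between the two assumptions is the difference between a polynomial and an undecidable problem. The exception is order zero, where Algorithm 1 settles all probabilistic questions and only a finite search over DAGs remains.

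For $k\ge1$, every terminating method that is sound under restricted faithfulness must therefore miss some valid causal conclusions. To be complete, it has to make further assumptions, for example about longer paths or about the family of distributions.

Our results concern the worst case in the oracle model. The distributions in Theorem 3 are finite but not strictly positive, and their numbers of states have no computable bound. For Gaussian variables, or for a given number of states, the problem is decidable by Tarski's theorem. We do not determine its complexity in these cases.

# Appendix

## A Proof of Theorem 3

### A.1 The word problem and its encoding

**Proof of Lemma 2.** There is a deterministic Turing machine whose sets of accepted and rejected inputs cannot be separated by a decidable set (Kleene 1952). We may assume that it has one one-way infinite tape, never leaves the tape, and accepts by halting on the first cell in a state $q_{\rm yes}$.

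Write a configuration as a word between end markers $\triangleright$ and $\triangleleft$, with the state in front of the scanned symbol. For non-halting states $q$, the steps of the machine are the rewriting rules
$$qc\to c'q',\qquad dqc\to q'dc',\qquad q\triangleleft\to q\,\square\,\triangleleft .$$
They describe right moves, left moves, and extension of the tape by a blank. Here $c,c',d$ are tape symbols, so no rule contains $\triangleright$. Take the rules as equations, add $\triangleright q_{\rm yes}=0$, and let $w$ be the initial configuration. If the input is accepted, these equations imply $w=0$.

Suppose that the input is rejected. Let $C$ be the class of $w$ under the congruence generated by the rules. Each word in $C$ has exactly one state symbol, and hence at most one successor. So the property of leading to the final configuration of the run is preserved by forward and backward steps, and all words of $C$ have it. No rule shortens a word, so $C$ is finite. No word in $C$ contains $q_{\rm yes}$, since such a word has no successor and is not the final configuration.

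Let $F$ be the set of contiguous subwords of words in $C$, including the empty word. It is finite and is a union of congruence classes. Take a real vector space with one basis vector $e_v$ for the class of each $v\in F$. Let a symbol $c$ map $e_v$ to $e_{cv}$ if $cv\in F$, and to $0$ otherwise. Since $F$ is closed under subwords, the same formula describes the action of any word. Hence all equations hold, and every prefix of $w$ acts as a nonzero matrix.

Take the direct sum with the one-dimensional solution that sends $\triangleright$ to $0$ and all other symbols to $1$. Now every word without $\triangleright$ is nonzero as well.

To obtain a system, introduce letters for the prefixes of length at least two of $w$ and of the sides of each rule. Define them by equations $xy=z$, using the same letter for the two full sides of a rule. Accepted inputs give null systems, and rejected inputs give solvable systems. ∎

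**Proof of Lemma 3.** Put $A_x=[o\,a_x\,b_x\,o]$ for $x\ne t$, and $A_t=T=[o\,p\,o]$. Consider a side of an equation $E$ with route $(v_1,\dots,v_\rho)$. By (1) and (2), substituting these operators into the side gives
$$[o\,v_1\cdots v_\rho\,o]=[o\,s_E\,v_1\cdots v_\rho\,o].$$
For $E\ne E_0$ this equals $[o\,s_E\,v_\rho\,e_E\,o]=[o\,s_E\,e_E\,o]$, which is the same for both sides. For $E_0$ it equals $[o\,\alpha\,\beta\,\gamma\,o]=0$, and only statements of $\mathcal J^-$ are used. Thus the operators solve $\mathcal S'$.

In particular, every $A_x$ commutes with $T$. On the monoid of bounded operators that commute with $T$, write $A\sim B$ if $AT^i=BT^j$ for some $i,j\ge0$. This is a congruence, and the classes of the $A_x$ solve $\mathcal S$. Since $\mathcal S$ is null, $T^iA_w=0$ for some $i\ge1$.

We have $T=[p\,o]^*[p\,o]$, so $\ker T^i=\ker T=\ker[p\,o]$. Hence $\Pi_pA_w=[p\,o]A_w=0$. Finally, (3) gives
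$$[p\,u]=[p\,b_w\,u]=[p\,a_w\,b_w\,u]=[p\,o\,a_w\,b_w\,o\,u]=\Pi_pA_w\Pi_u=0 .$$
By (1), the statement $(p\perp u)$ holds. ∎

The next lemma is a matrix version of a construction that Chvátal, Matúš, and Zwólš (2016) gave for binary variables.

**Lemma 5.** *Let $\mathcal K$ be a set of first-order statements over $W$, no two of which involve the same three nodes. Suppose that each pair of distinct nodes has a weight $\ell_{ab}=\ell_{ba}>0$ and a real $m\times m$ matrix $M_{ab}=M_{ba}^{\mathsf T}$, and that every $(a\perp b\mid c)\in\mathcal K$ satisfies*
$$\ell_{ab}=\ell_{ac}+\ell_{cb},\qquad M_{ab}=M_{ac}M_{cb},\qquad M_{ac}\ne0,\quad M_{cb}\ne0.\tag{4}$$
*Then there is a strictly positive distribution on $\mathbb Z_{m+1}^W$, with uniform variables, whose statements are exactly those of $\mathcal K$ and the statements $(a\perp b)$ with $M_{ab}=0$.*

*Proof.* Choose $\varphi:\mathbb Z_{m+1}\to\mathbb R^m$ with $\mathbb E\varphi=0$ and $\mathbb E\varphi\varphi^{\mathsf T}=\mathrm{Id}$ under the uniform distribution. For each $S\subseteq W$ with $|S|\ge2$, define a function $f_S$ of the coordinates in $S$:

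- for a pair, $f_{ab}=\varepsilon^{\ell_{ab}}\varphi(x_a)^{\mathsf T}M_{ab}\varphi(x_b)$;
- for the triple of a statement $(a\perp b\mid c)\in\mathcal K$, $f_{abc}=f_{ac}f_{cb}-f_{ab}$;
- for every other set, $f_S=\theta_S\prod_{a\in S}\varphi_1(x_a)$, where $\varphi_1$ is the first coordinate of $\varphi$.

Each $f_S$ averages to zero in each of its coordinates. For $f_{abc}$ and the coordinate $x_c$, this follows from (4). For small $\varepsilon>0$ and small $\theta_S$, the function $1+\sum_Sf_S$ is therefore a strictly positive density with respect to the uniform distribution. Its marginal on $U$ is $1+\sum_{S\subseteq U}f_S$.

It follows that $(a\perp b)$ holds iff $M_{ab}=0$. For $(a\perp b\mid c)\in\mathcal K$, the marginal on the triple is $(1+f_{ac})(1+f_{cb})$, so the statement holds. If $(a\perp c\mid b)$ held too, the intersection property of positive distributions would give $(a\perp c)$, contrary to (4). The same argument excludes $(b\perp c\mid a)$.

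Every remaining statement involves a set $S$ with a free parameter $\theta_S$. If the statement holds, the marginal on $S$ is determined by the marginals on proper subsets of $S$, which do not depend on $\theta_S$. Choose the parameters in order of increasing $|S|$. Each statement excludes at most one value of $\theta_S$, so all these statements can be made to fail. ∎

**Proof of Lemma 4.** For $P_0$, give every letter the $1\times1$ matrix $M_x=1$. This satisfies all equations except the zero equation. For $P_1$, take a solution $(M_x)$ of $\mathcal S$ in nonzero matrices. In both cases put $M_t=\mathrm{Id}$ and $M_{x'}=M_x$. Start with the following data, where $(v_1,\dots,v_\rho)$ ranges over the routes of $E$.

| pair | weight | matrix |
|---|---|---|
| $(o,s_E)$, $(o,e_E)$, $(o,u)$ | $1$ | $\mathrm{Id}$ |
| $(o,a_x)$, $(o,b_x)$ | $2$ | $\mathrm{Id}$ |
| $(o,p)$ | $3$ | $\mathrm{Id}$ |
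| $(a_x,b_x)$ | $2$ | $M_x$ |
| $(s_E,v_1)$ | $\ell_{ov_1}-1$ | $\mathrm{Id}$ |
| $(v_\rho,e_E)$ | $\ell_{ov_\rho}-1$ | $\mathrm{Id}$ |

The statements of $\mathcal J$ with endpoint $o$ satisfy (4). For every other statement, use the two identities in (4) to define the data of its endpoints. Do this first for $(v_2,v_3)$, then for $(s_E,v_2),\dots,(s_E,v_\rho),(s_E,e_E)$, and then for the pairs in (3) in the order listed. Give all remaining pairs weight $1$ and matrix $\mathrm{Id}$.

Only the pairs $(s_E,e_E)$ are defined twice, once for each side of $E$. The two weights agree, being $4$ for sides of length one and $10$ for sides of length two. The two matrices are the values of the two sides, so they agree as well.

Every matrix obtained is the identity or the matrix of a letter, up to transposition, except possibly $M_{\alpha\gamma}=M_{x_0}M_{y_0}$. This matrix is $1$ for $P_0$ and $0$ for $P_1$. It never occurs as a factor in (4), because $(\alpha\perp\gamma\mid\beta)$ is the only statement of $\mathcal J$ that involves both $\alpha$ and $\gamma$. The statements in (2) and (3) involve distinct triples, so Lemma 5 applies. ∎

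### A.2 Two distributions with the same low-order CIs

**Sharing.** Let $P$ be a finite distribution on $V$, and let $\mu$ be a $\mathbb Z_q$-valued function of its variables. Draw $\kappa_1,\dots,\kappa_k\in\mathbb Z_q$ uniformly and independently, and put $\kappa_0=\mu-\sum_{j\ge1}\kappa_j$. The distribution $P^\mu$ is obtained by appending $\kappa_j$ to the value of $h_j$, for all $j$. Any $k$ of the $\kappa_j$ are jointly uniform and independent of the variables of $P$. Hence:

> $(\ast)$ A statement that does not involve all of $H$ has the same truth value in $P$ and in $P^\mu$.

**The main factors.** Extend $P_i$ to a distribution $F_i$ on $V$, for $i=0$ and, if $\mathcal S$ is solvable, for $i=1$. The nodes $\beta_1,\beta_2$ hold copies of $X_\beta$, every hub holds the whole vector $X_W$, and all other new nodes are constant. Let $F_1^*=F_1^\mu$ with $\mu=X_\gamma$.

The distribution $F_0$ is compatible with $D_0$. Indeed, $(\alpha\perp\gamma\mid\beta)$ holds, so we can sample $\alpha$ from $\beta_2$ and $\gamma$ from $\beta$. The hub $r_0$ then samples the rest of $X_W$ given $\alpha,\beta,\gamma$, and each $d_i$ reads its value from $r_i$.

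Similarly, $F_1^*$ is compatible with $D_1$. Here $h_0$ samples a value for $\gamma$ given $\beta$ and subtracts the other shares, and $\gamma$ adds up all shares.

In $F_i$, every node holds a subvector of $X_W$ that is empty, a single coordinate, or the whole vector. Given a statement, remove from its two endpoints the coordinates held by the conditioning set. There are three possibilities:

- One endpoint becomes empty. Then the statement is true.
- The endpoints still share a coordinate. Then the statement is false, by strict positivity.
- The endpoints are distinct single coordinates. Then we have a statement over $W$, and Lemma 4 gives its truth value.

So the statements of $F_0$ are computable from $\mathcal S$. Moreover, $F_0$ and $F_1$ can disagree only on statements with endpoints $\alpha,\gamma$.

**The auxiliary factors.** Call an elementary factor of $D_0$ *new* if it uses the edge $\beta\to\gamma$. All other elementary factors of $D_0$ are elementary factors of $D_1$. The new ones are:

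- the copy factor on $\{\beta,\gamma\}$;
- the copy factors on $\{z,\beta,\gamma\}$, where $z$ is $\beta_1$ or an instrument of $\beta$;
- the parity factors on $\{\beta,\gamma,z\}$, where $z\in\{h_1,\dots,h_k,g_0,\dots,g_k,\gamma'\}$.

Let $Q$ be their product. Let $L$ be the product of the following distributions.

- **(L1)** All elementary factors of $D_1$.
- **(L2)** The distribution $P^\mu$ for each new factor $P$, where $\mu$ is the bit of $\beta$.
- **(L3)** For each $z\in W\setminus\{\alpha\}$, the distribution $P^\mu$, where $P$ is the copy factor on $z$ and all hubs, and $\mu$ is its bit. For $z=\beta$, the copy factor also includes $\beta_1$ and $\beta_2$.

All of them are compatible with $D_1$. In (L2), the node $\gamma$ recovers the bit of $\beta$ from $H$. In (L3) with $z=\beta$, both $h_0$ and $r_0$ read the bit from $\beta$. In (L3) with $z\ne\beta$, we draw all shares independently. Their sum is then computed at $r_0$, and also at $\gamma$ if $z=\gamma$.

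We define
$$R_0=F_0\otimes L\otimes Q,\qquad R_1=F_1^*\otimes L,\qquad\mathcal I=\mathcal I^k(R_0).$$
The set $\mathcal I$ is computable from $\mathcal S$. By Lemma 1, $R_0$ is restricted-faithful to $D_0$. If $\mathcal S$ is solvable, then $R_1$ is restricted-faithful to $D_1$.

**Lemma 6.** *If $\mathcal S$ is solvable, then $\mathcal I^k(R_1)=\mathcal I$.*

*Proof.* A statement that fails in $L$ fails in both products. Let $\tau$ be a statement of order at most $k$ that holds in $L$. We show that $\tau$ holds in $Q$ and has the same truth value in $F_0$ and $F_1^*$.

Suppose first that $\tau$ does not involve all of $H$. By $(\ast)$ and (L2), it holds in $Q$. Its conditioning set omits some $g_j$, and (L1) contains the copy factor on $\{\alpha,g_j,\gamma\}$. So the endpoints of $\tau$ are not $\alpha,\gamma$. Hence $\tau$ has the same truth value in $F_0$ and $F_1$, and by $(\ast)$ also in $F_1^*$.

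Suppose now that $\tau$ involves all of $H$. Then it involves at most one further node $z$. It holds in $F_0$ and in the new copy factors, because one of its endpoints is a share, and shares are constant there. It holds in the new parity factors, because it does not involve both $\beta$ and $\gamma$.

It remains to show that $\tau$ holds in $F_1^*$. If $z$ were a hub, or one of $\beta_1,\beta_2$, or a node of $W\setminus\{\alpha\}$, then some factor in (L3) would induce the parity distribution on $H\cup\{z\}$. This would violate $\tau$. So $z$ is absent, constant in $F_1^*$, or equal to $\alpha$. In $P_1$, the variable $X_\gamma$ is uniform and independent of $X_\alpha$. Therefore all nodes involved in $\tau$ are mutually independent in $F_1^*$. ∎

### A.3 The structure of an arbitrary explanation

**Lemma 7.** *The set $\mathcal I$ does not contain $(p\perp u)$. It contains the following statements:*

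1. *all statements of $\mathcal J^-$;*
2. *$(\alpha\perp h_j\mid h_0,\dots,h_{j-1})$ for $0\le j\le k$;*
3. *$(\beta\perp\gamma'\mid h_0)$;*
4. *for each instrument $i$ of a node $z$, and each $y\notin\{i,z\}$, the statement $(i\perp y)$ unless $y$ is a child of $z$ in $D_0$, and the statement $(i\perp y\mid z)$ unless $y$ is a parent of $z$ in $D_0$.*

*Proof.* The statement $(p\perp u)$ fails in $F_0$. We check the listed statements in each factor of $R_0$. Factors in which an endpoint is constant can be ignored.

(1) These statements hold in $F_0$. In each factor of $L$ or $Q$, at most two nodes of $W$ are nonconstant. They are independent unless they are $\alpha,\gamma$ or $\beta,\gamma$. Neither pair is the pair of endpoints of a statement in $\mathcal J^-$.

(2) The only factors in which both $\alpha$ and a share are nonconstant are the parity factors on $\{\alpha,r_0,h_j\}$. In these, $X_\alpha$ is independent of $X_H$.

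(3) Both $\beta$ and $\gamma'$ are nonconstant only in the copy factor on $\{\beta,h_0,\gamma'\}$, the parity factor on $\{\beta,\gamma,\gamma'\}$, and the shared version of the latter. The statement holds in the first two, and in the third by $(\ast)$.

(4) The instrument $i$ is nonconstant in the copy factor on $\{i,z\}$, in copy factors on $i$, $z$ and a child of $z$, and in parity factors on $i$, $z$ and another parent of $z$. The stated CIs hold in each of these. Shared versions occur only for $z=\beta$. In that case the statement involves at most one share, so $(\ast)$ applies. ∎

**Lemma 8.** *Let $D$ explain $\mathcal I$. Every edge of $D$ other than $\gamma\to\gamma'$ is an edge of $D_0$. Moreover, $D$ does not contain both $\beta\to\gamma$ and $\gamma\to\gamma'$.*

*Proof.* Let $i,i'$ be the instruments of $z$. By Lemma 7(4) and adjacency-faithfulness, $z$ is the only possible neighbor of each of them in $D$. Both are dependent on $z$, so they are not isolated and are adjacent to $z$. Since $(i\perp i')\in\mathcal I$, orientation-faithfulness gives $i\to z\leftarrow i'$.

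Let $y$ be any other neighbor of $z$ in $D$. The triple $(i,z,y)$ is unshielded. If $z\to y$, then $(i\perp y)\notin\mathcal I$, so $y$ is a child of $z$ in $D_0$. If $y\to z$, then $(i\perp y\mid z)\notin\mathcal I$, so $y$ is a parent of $z$ in $D_0$. This covers every edge except one between $\gamma$ and $\gamma'$, and proves the first claim.

A path $\beta\to\gamma\to\gamma'$ would be an unshielded non-collider. By Lemma 7(3), its ends are independent given a set that omits $\gamma$. This contradicts Definition 1. ∎

**Proof of Theorem 3.** The distribution $R_0$ proves (1). If $\mathcal S$ is solvable, then $D_1$ explains $\mathcal I$ by Lemma 6. Restricted faithfulness is invariant under Markov equivalence, so $D_1'$ explains $\mathcal I$ too. This proves (2).

For (3), let $\mathcal S$ be null, and let $D$ explain $\mathcal I$ through a distribution $P$. Suppose that $D$ lacks $\beta\to\gamma$. By Lemma 8, $D$ is a subgraph of $D_1$ or of $D_1'$. Hence $P$ satisfies all $d$-separations of $D_1$. We use two of them, which can be read off the moral graphs of the relevant ancestral sets.

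- The node $\beta$ separates $\alpha$ from $H$. After $\beta$ is removed from the moral graph, the component of $\alpha$ consists of $\alpha,\beta_1,\beta_2$, the $g_j$, and their instruments.
- The set $H$ separates $\beta$ from $\gamma$. After $H$ is removed from the moral graph, the component of $\beta$ consists of $\beta$ and the instruments of $\beta$ and $h_0$.

By Lemma 7(2) and contraction, we also have $X_\alpha\perp X_H$. Now the projection identities (1) give
$$[\alpha\,\beta\,\gamma]=[\alpha\,\beta\,H\,\gamma]=[\alpha\,H\,\gamma]=0 .$$
Since $P$ satisfies $\mathcal J^-$, Lemma 3 yields $(p\perp u)$. This contradicts Lemma 7. Thus $D$ contains $\beta\to\gamma$, and by Lemma 8 it is a subgraph of $D_0$. ∎

## B Proofs for the Case $k=0$

**Proof of Proposition 1.** We consider the two outputs in turn.

*The output is "forced".* Let $P$ be compatible with $D$ and satisfy $\mathcal I$. We claim that, throughout the algorithm, the marginal of $P$ on the nodes of $G-\omega$ is compatible with $G-\omega$. Restricting to an ancestral set preserves this property, so it holds initially.

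Consider a round with the set $S=S_{uv}$. Every edge with exactly one end in $S$ has its tail in $\{u,v\}$. Every node of $S$ has a directed path to $\omega\notin S$, so we may assume $v\in S$. There are two cases.

1. No edge enters $S$ from outside. Then $S$ is ancestral, and only the nodes of $S\cap\{u,v\}$ have children outside $S$. Integrating out the rest of $S$ replaces the factors of $S$ by the joint law of these nodes. If there are two of them, this law is a product, because $(u\perp v)$ holds.
2. Some edge enters $S$. Then $u\notin S$, all entering edges start at $u$, and all leaving edges start at $v$. In particular, $u$ is an ancestor of $v$. Integrating out $S\setminus\{v\}$ replaces the factors of $S$ by a single kernel from $u$ to $v$, and the resulting graph is acyclic. This kernel is the conditional law of $X_v$ given $X_u$. By $(u\perp v)$, it equals the law of $X_v$.

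In both cases, the marginal factorizes with the nodes of $S\cap\{u,v\}$ as sources and the rest of $S$ removed. Restricting to the ancestors of $\omega$ proves the claim. In the final graph, $a$ and $b$ have no common ancestor, so $(a\perp b)$ holds in $P$.

*The output is "free".* Let $G$ be the final graph. Put bits on its edges, uniformly among all assignments with an even sum at every node. In other words, choose a uniform element of the binary cycle space of the skeleton. For $z\ne\omega$ in $G$, let $X_z$ be the tuple of bits on $\operatorname{out}(z)$. All other variables are constant.

This distribution is compatible with $D$. In topological order, each $z\ne\omega$ chooses its outgoing bits uniformly, subject to the parity of its incoming bits. This is possible because $\operatorname{out}(z)\ne\emptyset$. The constraint at $\omega$ follows from the other constraints, and all admissible assignments receive the same probability.

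The edges $a\to\omega$ and $b\to\omega$ carry the same bit. Since $a$ and $b$ have a common ancestor, these edges lie on a cycle, so the bit is uniform. Thus $(a\perp b)$ fails.

Now let $(u\perp v)\in\mathcal I$, with both nodes in $G$. No edge has its head in $S_{uv}$. Every node of $S_{uv}$ is therefore a source with an edge leaving $S_{uv}$, and so $S_{uv}\subseteq\{u,v\}$.

The variables $X_u$ and $X_v$ are linear images of a uniform vector over $\mathbb Z_2$. They are independent unless a nonconstant linear function of one equals a linear function of the other. Suppose that the sum over $A\subseteq\operatorname{out}(u)$ always equals the sum over $B\subseteq\operatorname{out}(v)$. The orthogonal complement of the cycle space is the cut space. So $A\cup B$ is the set of edges between some set $S'\not\ni\omega$ and its complement.

This implies $S'\subseteq S_{uv}$. Hence either $A$ is empty, or $u$ is a source and $A=\operatorname{out}(u)$. In both cases the sum over $A$ is always zero. Therefore $(u\perp v)$ holds. ∎

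**Proof of Proposition 2.** Deciding whether a planar graph $\Gamma$ is 3-colorable is NP-hard (Garey, Johnson, and Stockmeyer 1976). A proper coloring $\chi:V(\Gamma)\to\{1,2,3,4\}$ can be found in polynomial time (Robertson et al. 1997).

Take the nodes $C=\{c_0,\dots,c_4\}$, a node $f$, the nodes $Y=V(\Gamma)\cup\{d,e\}$, and a node $i_y$ for each $y\in Y$. Let $\mathcal I$ declare two nodes independent unless both lie in one of the following sets:

- $C\cup\{f,d\}$;
- $\{c_0,f,e\}$;
- $\{i_y,y\}$ for $y\in Y$;
- $C\cup\{y,y'\}$, where $y,y'\in V(\Gamma)$ are equal or nonadjacent.

Let $D_\chi$ have the edges $c_i\to c_j$ for $i<j$, the edges $c_0\to f\to e$ and $c_0\to d$, the edges $c_{\chi(y)}\to y$ for $y\in V(\Gamma)$, and the edges $i_y\to y$ for $y\in Y$.

Adjacent nodes are dependent. The middle node of a non-collider is $f$ or lies in $C$, and the neighbors of each such node are pairwise dependent. So the first condition of Theorem 2 holds. The copy factors on the listed sets are compatible with $D_\chi$ and satisfy $\mathcal I$. By Proposition 1, the second condition holds too. Thus $D_\chi$ explains $\mathcal I$, and we supply it as part of the input.

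We claim that some explanation contains $c_1\to d$ iff $\Gamma$ is 3-colorable. If $\chi'$ is a proper coloring with colors $2,3,4$, the same argument shows that $D_{\chi'}$ with the additional edge $c_1\to d$ is an explanation.

Conversely, let $D$ be an explanation that contains $c_1\to d$. By Definition 1, adjacent nodes are dependent, and the following holds:

> $(\dagger)$ Every child of a node is dependent on every other neighbor of that node.

Each $i_y$ is dependent only on $y$, so it is adjacent exactly to $y$. By $(\dagger)$, no $y\in Y$ has a child other than $i_y$. In particular, no two nodes of $Y$ are adjacent.

Each $y\in V(\Gamma)$ is dependent on $c_0$, so it has a neighbor other than $i_y$. This neighbor must be a parent in $C$. Choose one such parent as the color of $y$. By $(\dagger)$, this coloring is proper and does not use $c_1$.

It remains to exclude $c_0$. Since $e$ is dependent on $c_0$, the two are connected in $D$. If they are nonadjacent, then $f\to e$ is an edge and $f$ has another neighbor. By $(\dagger)$, that neighbor is $c_0$. So $c_0$ is adjacent to $e$ or to $f$. Both are independent of every node in $V(\Gamma)$, and by $(\dagger)$ the color $c_0$ is not used. Hence $\Gamma$ is 3-colorable. ∎
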